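# A Short Proof of Consistency for Conditional Functional Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A conditional functional graphical model describes how the dependence among random functions changes with an external variable. Lee, Ji, Li, Constable, and Zhao (2023) estimated the graph by thresholding a conditional precision operator. Their main theorem gives a convergence rate for this operator and the consistency of the graph. In this article, we give a short proof for the same estimator, using second moments and one factorization. It needs no exponential inequality, no expansion of individual eigenfunctions, and no comparison of two inverse square roots, and it yields a smaller stochastic error. For a fixed model, we recover the published theorem. When the graph grows with the sample size, we show that the published statement is false in general, even for uniformly well-conditioned models. We identify exactly when its rate holds, and give the sharp bound on the term that causes the failure.

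**Keywords:** Conditional precision operator; Functional data; Graphical model; Kernel ridge regression; Regularization bias

## 1. Introduction

Graphs whose nodes are random functions are now a standard way to summarize multivariate curves, such as the signals recorded from different regions of the brain. The graph may itself depend on a covariate, for instance, the age of the subject. Lee et al. (2023) introduced a model for this situation, together with an estimator built on the conditional precision operator (CPO).

Our concern is their main result, Theorem 6, which bounds the error of the estimated CPO and deduces graph consistency. As laid out in their main text, the argument begins with exponential inequalities for three kinds of sample operators (Theorem 3). It proceeds to uniform rates for the truncated conditional covariances (Theorem 4) and the conditional correlations (Theorem 5), and ends with an inversion. The details are in their supplement, which we have not consulted. Our proof uses none of these results. It draws on two bodies of work.

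The first concerns correlation and precision operators. Fukumizu, Bach, and Gretton (2007) analyzed the sample correlation operator by comparing it with a regularized population version, which requires a perturbation bound for inverse square roots. Li and Solea (2018) used precision operators for functional graphs of fixed size. Waghmare, Masak, and Panaretos (2023) proved, for general Gaussian elements, that zero precision blocks characterize conditional independence, and they too work with a regularity condition on the correlation operator. More recently, Lin et al. (2026) treated distribution-valued nodes under spectral bounds that are uniform in the graph size. Zhang et al. (2026) treated conditional graphs of Cox processes at a fixed truncation level.

The second supplies our elementary tools. We compare eigenprojections by the trace argument of Vu and Lei (2013, Lemma 4.2 and Corollary 4.1). For kernel ridge regression, we use the usual bias–variance decomposition given the design (e.g., Dicker, Foster, and Hsu 2017). We handle the source condition by operator monotonicity, as in Bauer, Pereverzev, and Rosasco (2007). Each of these arguments takes a few lines, and we include them.

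We contribute to both the proof and the statement. The proof becomes short for three reasons.

1. The estimated covariance is one kernel ridge estimator placed between two projections. Its $d^2$ Karhunen–Loève coefficients never need separate treatment.
2. The target rate already contains the number of nodes $p$ as a factor. We can therefore add up the mean squared errors of all $p^2$ blocks, and concentration inequalities are unnecessary.
3. The smoothness assumption factors each cross-covariance as $V_{ij}=V_{ii}R_{ij}V_{jj}$. Once this is inserted into the estimator, a single inequality for each node controls truncation, normalization, and the associated ridge bias together.

As for the statement, the published rate allots order $\epsilon_2$ to the bias from the last ridge parameter $\epsilon_2$. For well-conditioned models, this is right when the size or the degree of the graph is bounded. In general, the worst-case order is $p^{1/(4+2\gamma)}\epsilon_2$, where $\gamma$ is the eigenvalue decay exponent, and both published conclusions can fail.

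Section 2 recalls the model, Section 3 the operators, and Section 4 the estimator. Section 5 states the results. All proofs are collected in the Appendix.

## 2. Model

Let $X=(X_1,\dots,X_p)$, $p\ge2$, be a random element of $\Omega=\Omega_1\oplus\dots\oplus\Omega_p$, a sum of separable Hilbert spaces. Let $Y$ be a covariate with values in $\Omega_Y$.

**Definition 1.** The conditional graph $\mathsf E^y$ omits the pair $(i,j)$, $i\neq j$, exactly when $X_i$ and $X_j$ are independent given $X_{-(i,j)}$ and $Y=y$.

We fix $y$ throughout. The model, including $p$, may change with the sample size $n$. Assumptions 1–8 below are those of Lee et al. (2023), with the same numbering, and their constants do not depend on $n$.

We write $a\lesssim b$ if $a\le cb$ for some $c$ depending only on those constants, and $a\prec b$ if $a/b\to0$. The operator and Hilbert–Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_{\rm HS}$. We regard each $\Omega_i$ as a subspace of $\Omega$.

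## 3. Linear Operators

We first recall the conditional covariance operator, then factor it to obtain the CPO, and finally relate the CPO to the graph.

### 3.1. Conditional Covariance Operator

Let $\kappa_Y$ be a kernel on $\Omega_Y$ with reproducing kernel Hilbert space $\mathcal H_Y$, and put $k_y=\kappa_Y(\cdot,y)$.

**Assumption 1.** For all $i$ and $y'$, $\mathbb E(\|X_i\|^2\mid Y=y')\le M_0$ and $\kappa_Y(y',y')\le M_Y$.

Define
$$
S_i=\mathbb E(X_i\otimes X_i),\qquad T=\mathbb E(k_Y\otimes k_Y),\qquad J_{ij}F=\mathbb E\big(\langle F,X_i\otimes X_j\rangle_{\rm HS}\,k_Y\big).
$$

**Assumption 2.** The range of each $J_{ij}$ lies in that of $T$, and $\mathcal H_Y$ is dense in $L_2(P_Y)$.

The regression operator $M_{ij}=T^\dagger J_{ij}$ satisfies $TM_{ij}=J_{ij}$. This says that $(M_{ij}F)(Y)-\langle F,X_i\otimes X_j\rangle_{\rm HS}$ is orthogonal to $h(Y)$ for all $h\in\mathcal H_Y$. By density,
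$$
\mathbb E(X_i\otimes X_j\mid Y)=M_{ij}^*k_Y. \tag{1}
$$
As in Definition 2 of Lee et al. (2023), this version of the conditional expectation is used at every point. Thus the conditional covariance operator at $y$ is $V=(V_{ij})$, with $V_{ij}=M_{ij}^*k_y$.

**Assumption 3.** Given any value of $Y$, the element $X$ is centered Gaussian.

In particular, $\operatorname{tr}V_{ii}\le M_0$ and $\mathbb E(\|X_i\|^4\mid Y)\le3M_0^2$.

### 3.2. Conditional Correlation and Precision Operators

Let $(\mu_i^a,\phi_i^a)_{a\ge1}$ be the eigenpairs of $V_{ii}$ with positive eigenvalues, in decreasing order.

**Assumption 4.** For $i\ne j$, $\ \sum_{a,b}\langle\phi_i^a,V_{ij}\phi_j^b\rangle^2/(\mu_i^a\mu_j^b)^2\le c_1$.

**Assumption 5.** $\ker V=\{0\}$.

By Assumption 5, $(\phi_i^a)_a$ is an orthonormal basis of $\Omega_i$. For $i\neq j$, let $R_{ij}$ have entries $\langle\phi_i^a,V_{ij}\phi_j^b\rangle/(\mu_i^a\mu_j^b)$ in these bases. The conditional correlation operator $C$ is determined by $V=D^{1/2}CD^{1/2}$, where $D=\operatorname{diag}(V_{ii})$. Hence $C_{ii}=I$, and Assumption 4 reads
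$$
V_{ij}=V_{ii}R_{ij}V_{jj},\qquad C_{ij}=V_{ii}^{1/2}R_{ij}V_{jj}^{1/2},\qquad\|R_{ij}\|_{\rm HS}^2\le c_1\qquad(i\ne j). \tag{2}
$$

**Proposition 1.** Under Assumptions 1–5, $C$ is positive and has a bounded inverse.

The CPO is $P=C^{-1}$, and we put $K=\|P\|\ge1$. Lee et al. (2023, Section 3.2) treat the lower bound $1/K$ of $C$ as a constant. This is automatic for a fixed model, but not for a sequence of models, so we keep $K$ in our bounds.

### 3.3. Relation With the Graph

For $i\neq j$, let $B$ be the set of the remaining nodes, and put $Q_{ij}=C_{ij}-C_{iB}C_{BB}^{-1}C_{Bj}$.

**Proposition 2.** Under Assumptions 1–5, for $i\ne j$, we have $(i,j)\notin\mathsf E^y$ if and only if $P_{ij}=0$. Moreover, $\|P_{ij}\|_{\rm HS}\le K^2\|Q_{ij}\|_{\rm HS}$.

The equivalence is Theorem 1 of Lee et al. (2023); see also Waghmare, Masak, and Panaretos (2023, Theorem 2). We prove it by the classical Schur complement argument, which also gives the inequality.

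## 4. Estimation

Let $(X^k,Y^k)$, $k=1,\dots,n$, be fully observed independent copies of $(X,Y)$, and let $\hat S_i$ and $\hat T$ be the sample versions of $S_i$ and $T$. Let $\Pi_i$ and $\hat\Pi_i$ project onto the $d$ leading eigenfunctions of $S_i$ and $\hat S_i$. Given ridge parameters $\epsilon_Y,\epsilon_1,\epsilon_2>0$, put
$$
w=(\hat T+\epsilon_YI)^{-1}k_y,\qquad W_{ij}=\frac1n\sum_{k=1}^nw(Y^k)\,X_i^k\otimes X_j^k,\qquad\hat V_{ij}=\hat\Pi_iW_{ij}\hat\Pi_j .
$$
The sample regression operator, applied to $F$ and evaluated at $y$, equals $\langle F,W_{ij}\rangle_{\rm HS}$. So $\hat V_{ij}$ is exactly the estimator in Equation (7) of Lee et al. (2023).

With $H_i=\hat V_{ii}+\epsilon_1I$ and $H=\operatorname{diag}(H_i)$, their Equations (8)–(10) become
$$
\hat C=H^{-1/2}(\hat V+\epsilon_1I)H^{-1/2},\qquad\hat P=(\hat C+\epsilon_2I)^{-1},\qquad\hat{\mathsf E}^y=\{(i,j):i\ne j,\ \|\hat P_{ij}\|_{\rm HS}>\rho\}.
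$$

Kernel ridge weights can be negative, so the existence of these inverses needs attention. On the event
$$
G=\{\hat V\ge-(\epsilon_1/2)I\},
$$
we have $H\ge(\epsilon_1/2)I$ and $\hat C\ge0$. Thus the estimator exists on $G$, and $\|\hat P\|\le\epsilon_2^{-1}$ there.

Bounds on $\hat P$ are understood to hold on $G$. This event always occurs when the weights $w(Y^k)$ are nonnegative. For arbitrary weights, we show that $\Pr(G)\to1$ whenever the published rate stays bounded.

## 5. Asymptotic Theory

We first bound the error of $\hat C$, then prove the main theorem, and finally show that its dependence on the ridge bias cannot be improved.

### 5.1. Second-Moment Bounds

Let $(\lambda_i^a,\eta_i^a)_{a\geq1}$ be a complete system of eigenpairs of $S_i$, in decreasing order. Let $\kappa_d>0$ be the smallest gap among the first $d+1$ eigenvalues, over all $i$.

**Assumption 6.** For some $\beta\in(0,1)$ and all $i,j$, $\ M_{ij}=T^\beta M_{ij}^0$ with $\|M_{ij}^0\|\le c_2$.

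**Assumption 7.** For some $\gamma>0$, all $i$, and all $m\ge1$, $\ \sum_{a>m}\langle\eta_i^a,V_{ii}\eta_i^a\rangle\le m^{-\gamma}$.

The first governs the regression error and the second the truncation error. Accordingly, put
$$
r=(n\epsilon_Y)^{-1/2}+\epsilon_Y^\beta,\qquad s=d^{-\gamma}+(n\kappa_d^2)^{-1},\qquad\delta_*=\epsilon_1^{-1}r+\epsilon_1^{-3/2}s+\epsilon_1^{1/2}.
$$

**Lemma 1.** Suppose Assumptions 1–7 hold and $n^{-1/2}\le\epsilon_Y\le1$. Then, for all $i,j$,
$$
\mathbb E\|W_{ij}-V_{ij}\|_{\rm HS}^2\lesssim r^2,\qquad\mathbb E\|(I-\hat\Pi_i)V_{ii}\|^2\lesssim s .
$$

**Lemma 2.** If, in addition, $\epsilon_1\le1$, then
$$
\Pr(G^c)\lesssim pr/\epsilon_1,\qquad\mathbb E\big(1_G\|\hat C-C\|_{\rm HS}\big)\lesssim p\delta_* .
$$

### 5.2. Convergence of the CPO and Recovery of the Graph

The effect of the last ridge parameter is deterministic. Put
$$
\tilde P=(C+\epsilon_2I)^{-1},\qquad b_n=\max_{i\ne j}\|\tilde P_{ij}-P_{ij}\|_{\rm HS},\qquad\theta=\frac1{4+2\gamma},
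$$
and let $q$ be the maximum degree of $\mathsf E^y$.

**Assumption 8.** For $i\ne j$, $\ \|Q_{ij}\|_{\rm HS}\le c_3$.

**Lemma 3.** Under Assumptions 1–8, $\ b_n\lesssim\epsilon_2\min(K^2p^\theta,\,K^3q)$.

We now recall the published statement. Let
$$
\begin{aligned}
\zeta&=d^2\epsilon_Y^{-1}\kappa_d^{-1}(\log p/n)^{1/2}+d^2\epsilon_Y^{-1}n^{-1/2}+d^2\epsilon_Y^\beta,\\
\delta_y&=\epsilon_1^{-3/2}(\zeta+d^{-\gamma})+\epsilon_1^{1/2},\qquad a_n=\epsilon_2^{-1}p\delta_y+\epsilon_2 .
\end{aligned}
$$
Let $\rho$ be half the smallest nonzero value of $\|P_{ij}\|_{\rm HS}$, $i\neq j$. Theorem 6 of Lee et al. (2023) asserts that, under Assumptions 1–8 and $\epsilon_Y,\epsilon_1,\zeta\to0$,
$$
\max_{i\ne j}\|\hat P_{ij}-P_{ij}\|_{\rm HS}=O_P(a_n), \tag{3}
$$
$$
\Pr(\hat{\mathsf E}^y=\mathsf E^y)\to1\quad\text{if }a_n\prec\rho. \tag{4}
$$
Our theorem starts from the same hypotheses.

**Theorem 1.** Suppose Assumptions 1–8 hold and $\epsilon_Y,\epsilon_1,\zeta\to0$. Then $\delta_*=O(\delta_y)$, and the following hold.

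(i) If $a_n=O(1)$, then $\Pr(G)\to1$.

(ii) $\displaystyle\max_{i\ne j}\|\hat P_{ij}-P_{ij}\|_{\rm HS}=b_n+O_P(K\epsilon_2^{-1}p\delta_*)$. If $Kp\delta_*\to0$, the remainder is also $O_P(K^2p\delta_*)$.

(iii) If $K=O(1)$ and $a_n+b_n\prec\rho$, then $\Pr(\hat{\mathsf E}^y=\mathsf E^y)\to1$.

**Corollary 1.** Under the hypotheses of Theorem 1, (3) and (4) hold for every fixed model. For a sequence of models with $K=O(1)$, (3) holds if and only if $b_n=O(a_n)$, and then (4) holds as well. This is the case whenever
$$
p=O(1),\qquad\text{or}\qquad q=O(1),\qquad\text{or}\qquad\epsilon_2^2=O(p^{1-\theta}\delta_y).
$$

Two remarks are in order. First, Corollary 1 covers every well-conditioned sequence of models for which the published rate is true. Its last sufficient condition allows $p$ to diverge, with no restriction on the graph.

Second, the shorter proof gives a better bound. Unlike $\delta_y$, the quantity $\delta_*$ contains neither $d^2$ nor $\log p$, and it does not multiply $\kappa_d^{-1}$ by $\epsilon_Y^{-1}$. Moreover, $a_n\ge2(p\delta_y)^{1/2}$ for every $\epsilon_2$. By contrast, when $K=O(1)$ and $p\delta_*\to0$, a sufficiently small $\epsilon_2$ gives the rate $p\delta_*$. So the correction below costs nothing in attainable accuracy.

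### 5.3. Sharpness for Growing Graphs

The next result shows that neither qualification in Corollary 1 can be removed.

**Proposition 3.** Fix $\gamma>0$.

(i) There are models, one for each $p\ge4$, that satisfy Assumptions 1–8 with common constants, have nonnegative weights and $\frac12I\le C\le\frac32I$, and have $b_n\gtrsim p^\theta\epsilon_2$ for all $\epsilon_2\le1$. For suitable $p\to\infty$ and tuning with $\epsilon_Y,\epsilon_1,\zeta\to0$, both (3) and (4) fail.

(ii) Assumptions 1–8 do not bound $K$ along a sequence of models. Without such a bound, (3) can fail even for $p=2$.

## Appendix: Proofs

Beyond basic spectral theory, we use the Löwner–Heinz inequality: if $0\le A\le B$ and $0<\alpha\le1$, then $A^\alpha\le B^\alpha$ (see Pedersen 1972). For any $A,B\ge0$ and $t=\|A-B\|$, it gives $A^\alpha\le(B+tI)^\alpha\le B^\alpha+t^\alpha I$. By symmetry, we obtain the familiar bound
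$$
\|A^\alpha-B^\alpha\|\le\|A-B\|^\alpha. \tag{5}
$$

### A.1. Proofs of Propositions 1 and 2

The operator $D^{1/2}$ has dense range and $D^{1/2}CD^{1/2}=V\ge0$, so $C\ge0$. Setting $R_{ii}=0$, we have $C=I+D^{1/2}RD^{1/2}$, a compact perturbation of the identity. If $Cf=0$, then $f=D^{1/2}g$ with $g=-RD^{1/2}f$. Hence $Vg=D^{1/2}Cf=0$, so $g=0$ and $f=0$. The Fredholm alternative proves Proposition 1.

For Proposition 2, work under the law of $X$ given $Y=y$. The map $D^{1/2}f\mapsto\langle f,X\rangle$ extends by continuity to a linear Gaussian process $\xi$ on $\Omega$, with $\mathbb E\,\xi(f)\xi(g)=\langle f,Cg\rangle$. Its restriction to $\Omega_k$ generates $\sigma(X_k)$, up to null sets.

Let $A=\{i,j\}$, and let $B$ be its complement. For $f\in\Omega_i\oplus\Omega_j$, the residuals $\xi(f)-\xi(C_{BB}^{-1}C_{BA}f)$ are uncorrelated with $X_B$, hence independent of it. So, given $X_B$, the variables $\xi(f)$ are Gaussian with covariance operator
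$$
Q=C_{AA}-C_{AB}C_{BB}^{-1}C_{BA}.
$$
Therefore $(i,j)\notin\mathsf E^y$ if and only if $Q_{ij}=0$. Block inversion gives $P_{AA}Q=I$. Thus $Q\ge K^{-1}I$, and the $(i,j)$ block of this identity gives
$$
P_{ij}=-P_{ii}Q_{ij}Q_{jj}^{-1}.
$$
The two outer factors are invertible and have norm at most $K$. Both claims follow. ∎

### A.2. Proof of Lemma 1

*Regression.* Condition on $Y^1,\dots,Y^n$. The summands of $W_{ij}$ are then independent, so its conditional variance in the Hilbert–Schmidt norm is at most
$$
\frac{3M_0^2}{n^2}\sum_kw(Y^k)^2=\frac{3M_0^2}{n}\langle w,\hat Tw\rangle\le\frac{3M_0^2M_Y}{n\epsilon_Y}.
$$
By (1), its conditional mean is $M_{ij}^*\hat Tw=V_{ij}-\epsilon_YM_{ij}^*w$. By Assumption 6 and (5),
$$
\|\epsilon_YM_{ij}^*w\|_{\rm HS}\lesssim\|T^\beta\epsilon_Y(\hat T+\epsilon_YI)^{-1}\|\le\|T-\hat T\|^\beta+\sup_{x\ge0}\frac{x^\beta\epsilon_Y}{x+\epsilon_Y}\le\|T-\hat T\|^\beta+\epsilon_Y^\beta .
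$$
Since $\mathbb E\|T-\hat T\|_{\rm HS}^2\le M_Y^2/n\le M_Y^2\epsilon_Y^2$, Jensen's inequality gives the first claim.

*Truncation.* Drop the index $i$ from $S_i$, $\Pi_i$, and their eigenpairs, and put $x=\|\hat\Pi-\Pi\|_{\rm HS}$. Both projections have rank $d$, so
$$
\sum_{a\le d}(1-\|\hat\Pi\eta^a\|^2)=\sum_{a>d}\|\hat\Pi\eta^a\|^2=x^2/2 .
$$
It follows that $\operatorname{tr}S(\Pi-\hat\Pi)\ge(\lambda^d-\lambda^{d+1})x^2/2$. In the same way, $\operatorname{tr}\hat S(\hat\Pi-\Pi)\ge0$. Adding these inequalities gives
$$
\kappa_dx^2/2\le\operatorname{tr}(S-\hat S)(\Pi-\hat\Pi)\le\|S-\hat S\|_{\rm HS}\,x .
$$
Hence $\mathbb Ex^2\le12M_0^2/(n\kappa_d^2)$. Assumption 7 says that $\|(I-\Pi)V_{ii}^{1/2}\|_{\rm HS}^2\le d^{-\gamma}$. Therefore
$$
\|(I-\hat\Pi)V_{ii}\|\le(M_0d^{-\gamma})^{1/2}+M_0x,
$$
which gives the second claim. ∎

### A.3. Proof of Lemma 2

Summing Lemma 1 over the blocks gives $\mathbb E\|W-V\|_{\rm HS}\lesssim pr$. Since $V\ge0$ and $\hat V$ is a compression of $W$, the event $G$ occurs whenever $\|W-V\|\le\epsilon_1/2$. Markov's inequality gives the first claim.

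Now work on $G$, and put $L_i=H_i^{-1/2}\hat\Pi_i$, so that $\|L_i\|^2\le2/\epsilon_1$. For $i\ne j$, (2) gives
$$
\hat C_{ij}=L_iW_{ij}L_j^*=L_i(W_{ij}-V_{ij})L_j^*+(L_iV_{ii})R_{ij}(L_jV_{jj})^*. \tag{6}
$$
As $C_{ij}=V_{ii}^{1/2}R_{ij}V_{jj}^{1/2}$, it remains to compare $L_iV_{ii}$ with $V_{ii}^{1/2}$. Both $\|H_i-\hat\Pi_iV_{ii}\|$ and $\|H_i-V_{ii}\|$ are at most
$$
u_i=\epsilon_1+\|W_{ii}-V_{ii}\|+2\|(I-\hat\Pi_i)V_{ii}\| .
$$
Using (5) and $u_i\ge\epsilon_1$, we obtain
$$
\|L_iV_{ii}-V_{ii}^{1/2}\|=\big\|H_i^{-1/2}(\hat\Pi_iV_{ii}-H_i)+(H_i^{1/2}-V_{ii}^{1/2})\big\|\le3u_i\epsilon_1^{-1/2}=:t_i . \tag{7}
$$
Substituting (7) into (6) yields
$$
\|\hat C_{ij}-C_{ij}\|_{\rm HS}\lesssim\epsilon_1^{-1}\|W_{ij}-V_{ij}\|_{\rm HS}+t_i+t_j+t_it_j .
$$
The diagonal blocks of $\hat C-C$ vanish. Hence, with $U=\sum_it_i^2$,
$$
\|\hat C-C\|_{\rm HS}\lesssim\epsilon_1^{-1}\|W-V\|_{\rm HS}+(pU)^{1/2}+U .
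$$

By Lemma 1, $\mathbb EU\lesssim p\tau^2$, where $\tau^2=\epsilon_1+(r^2+s)/\epsilon_1$. So the right side has expectation $\lesssim p(r/\epsilon_1+\tau+\tau^2)$. This is $\lesssim p\delta_*$, because $r\le2$, $\epsilon_1\le1$, and $2(s/\epsilon_1)^{1/2}\le\epsilon_1^{-3/2}s+\epsilon_1^{1/2}$. ∎

### A.4. Proof of Lemma 3

Write $F=P-\tilde P=f(C)$, where $f(x)=\epsilon_2/\{x(x+\epsilon_2)\}$. Then $\|F\|\le K^2\epsilon_2$. For $x\ge1/K$,
$$
f(x)-f(1)=g(x)(x^{-1}-1),\qquad0\le g(x)=\frac{\epsilon_2(1+x+\epsilon_2)}{(1+\epsilon_2)(x+\epsilon_2)}\le2K\epsilon_2 .
$$
Subtracting $f(1)I$ does not change the off-diagonal blocks. Thus, for $i\ne j$ and $h\in\Omega_j$,
$$
\|F_{ij}h\|\le2K\epsilon_2\|(P-I)h\|\le2K^2\epsilon_2\|(C-I)h\|. \tag{8}
$$

*The bound in $p$.* Among projections of rank $m$, the leading eigenprojection of $V_{jj}$ captures the largest trace. So Assumption 7 gives $m\mu_j^{2m}\le\sum_{a>m}\mu_j^a\le m^{-\gamma}$. By (2),
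$$
\sum_{a>2m}\|(C-I)\phi_j^a\|^2\le M_0\sum_{k\ne j}\sum_{a>2m}\mu_j^a\|R_{kj}\phi_j^a\|^2\le M_0c_1p\,m^{-1-\gamma}.
$$
Bound $\|F_{ij}\phi_j^a\|$ by $\|F\|$ for $a\le2m$, and by (8) for $a>2m$. This gives
$$
\|F_{ij}\|_{\rm HS}^2\lesssim K^4\epsilon_2^2(m+p\,m^{-1-\gamma}).
$$
Taking $m=\lceil p^{1/(2+\gamma)}\rceil$ shows that $b_n\lesssim K^2p^\theta\epsilon_2$.

*The bound in $q$.* By Proposition 2 and Assumption 8, $\sum_{k\ne j}\|P_{kj}\|_{\rm HS}\le qK^2c_3$. Also $P_{jj}-I=-\sum_{k\ne j}C_{jk}P_{kj}$, with $\|C_{jk}\|\le1$. So the restriction of $P-I$ to $\Omega_j$ has Hilbert–Schmidt norm at most $2qK^2c_3$. The first inequality in (8) gives $b_n\le4c_3K^3q\epsilon_2$. ∎

### A.5. Proofs of Theorem 1 and Corollary 1

For large $n$, we have $\epsilon_Y,\epsilon_1,\zeta\le1$. Then $n^{-1/2}\le\epsilon_Y$, $r\le\zeta$, and $(n\kappa_d^2)^{-1}\lesssim\zeta^2\le\zeta$. Hence Lemma 2 applies, and $\delta_*\lesssim\delta_y$. Moreover,
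$$
\Pr(G^c)\lesssim pr/\epsilon_1\le\epsilon_1^{1/2}p\delta_y\le\epsilon_1^{1/2}a_n^2,
$$
which proves (i).

On $G$, we have $\hat P-\tilde P=\hat P(C-\hat C)\tilde P$. By Lemma 2,
$$
\|\hat P-\tilde P\|_{\rm HS}\le K\|\hat P\|\,\|\hat C-C\|_{\rm HS}=O_P(K\epsilon_2^{-1}p\delta_*). \tag{9}
$$
If $Kp\delta_*\to0$, then, with probability tending to one, $G$ occurs and $\|\hat C-C\|\le1/(2K)$. We may then use $\|\hat P\|\le2K$ in (9). The triangle inequality proves (ii).

In (iii), $\rho\le K^2c_3$ is bounded, so $a_n\to0$ and $\Pr(G)\to1$. By (ii), with probability tending to one, every off-diagonal block of $\hat P-P$ has Hilbert–Schmidt norm below $\rho$. By Proposition 2, $\|P_{ij}\|_{\rm HS}$ is zero for nonedges and at least $2\rho$ for edges. Thresholding at $\rho$ therefore returns $\mathsf E^y$. This proves the theorem.

When $K=O(1)$, the remainder in (ii) is $O_P(a_n)$, which gives the equivalence in Corollary 1, provided $\Pr(G)$ stays away from zero. That proviso is needed only for the necessity of $b_n=O(a_n)$, and it can be removed as follows. Suppose $b_n/a_n\to\infty$ along a subsequence.

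- Lemma 3 gives $b_n\lesssim p^\theta\epsilon_2$. Its proof also gives $b_n\lesssim p^\theta$, since $\|F\|\le K$ and $g\le2K$. Here the constants may depend on the bound for $K$.
- Because $a_n\ge p\delta_y/\epsilon_2$ and $a_n\ge\epsilon_2$, these bounds force $\delta_y\prec p^{2\theta-1}\le p^{-1/2}$ along the subsequence.
- It then suffices to work on the larger event $G'=\{\hat V_{ii}\ge-(\epsilon_1/2)I\text{ for all }i\}$. Lemma 1 gives $\Pr(G'^c)\lesssim pr^2/\epsilon_1^2\le p\delta_y^2\to0$, and the bound on $\hat C-C$ in Section A.3 uses only $G'$.

On $G'$, however, $\hat C+\epsilon_2I$ need not be invertible. We therefore read (3) in the usual way, as including that the event on which it is asserted, here $G$, has probability bounded away from zero. By (i), this is automatic whenever $a_n=O(1)$ or the weights are nonnegative, and we claim necessity only in that sense.

If $b_n=O(a_n)$, then (4) follows from (iii). Each of the three listed conditions implies $b_n=O(a_n)$, by Lemma 3. For a fixed model, $p$ and $K$ are finite constants, by Proposition 1. ∎

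### A.6. Proof of Proposition 3

Let $Y$ be uniform on $\{0,1\}$ and independent of $X$, with $\kappa_Y(y,y')=1(y=y')$. The weights are then nonnegative. Give every $\Omega_i$ an orthonormal basis $(e_a)_{a\ge1}$, and set $V_{ii}e_a=\lambda_ae_a$, where $\lambda_a=\gamma a^{-1-\gamma}$.

Let $X$ be centered Gaussian with covariance $D^{1/2}CD^{1/2}$, where $C$ is positive and invertible, with identity diagonal blocks. For any such $C$, Assumptions 1–3 and 5–7 hold with constants depending only on $\gamma$, and $\kappa_d\gtrsim d^{-2-\gamma}$.

*Construction for (i).* Put $t=1/5$ and
$$
\Gamma=\begin{pmatrix}1&0&t&0\\0&1&t^2&t\\t&t^2&1&t\\0&t&t&1\end{pmatrix}.
$$
Its off-diagonal row sums are below $1/2$, so its spectrum lies in $[1/2,3/2]$. Let $0\le\epsilon\le1$. The Schur complement of $\Gamma+\epsilon I$ onto the first two coordinates has determinant in $(0,(1+\epsilon)^2]$ and off-diagonal entry $-\epsilon t^3/\{(1+\epsilon)^2-t^2\}$. Hence
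$$
[\Gamma^{-1}]_{12}=0,\qquad[(\Gamma+\epsilon I)^{-1}]_{12}\ge\epsilon t^3/16. \tag{10}
$$

Let $N_a=\lceil a^{1+\gamma}\rceil$, and let $m$ be the largest integer with $2+2\sum_{a\le m}N_a\le p$. Then $m^{1/2}\gtrsim p^\theta$. Choose disjoint sets $A_1,B_1,\dots,A_m,B_m\subset\{3,\dots,p\}$ with $|A_a|=|B_a|=N_a$. Write $e_a^{(k)}$ for $e_a$ in $\Omega_k$. For each $a\le m$, let $C$ act as $\Gamma$ on the four orthonormal vectors
$$
e_a^{(1)},\qquad e_a^{(2)},\qquad N_a^{-1/2}\sum_{k\in A_a}e_1^{(k)},\qquad N_a^{-1/2}\sum_{k\in B_a}e_1^{(k)} .
$$
Let $C$ be the identity on the orthogonal complement of these $4m$ vectors. Then $C_{ii}=I$, $\frac12I\le C\le\frac32I$, and $C_{12}=P_{12}=0$.

Each nonzero off-diagonal block of $C$ has a single nonzero entry. For some $a\le m$, this entry is at most $N_a^{-1/2}$ and sits in position $(a,1)$, $(1,a)$, or $(1,1)$. Since $N_a\lambda_a\ge\gamma=\lambda_1$, Assumption 4 holds with $c_1=\gamma^{-2}$.

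Each off-diagonal block of $P$ has rank at most one. By Section A.1, so does each $Q_{ij}$, and Assumption 8 holds with $c_3=3/2$. Finally, (10) gives
$$
b_n\ge\|\tilde P_{12}\|_{\rm HS}\ge m^{1/2}\epsilon_2t^3/16\gtrsim p^\theta\epsilon_2 .
$$

*Failure of (3) and (4).* Take $d=\lceil\log n\rceil$, $\epsilon_Y=n^{-1/4}$, and $\epsilon_1=d^{-\gamma/2}$. Then $\zeta,\delta_y\to0$, uniformly over $p\le n$. The threshold $\rho\in(0,1]$ depends only on $p$. Put $\epsilon_2=\rho p^{-\theta/2}$, and let $p\to\infty$ so slowly that $p\le n$ and $p\delta_y\le\epsilon_2^2$.

Then $a_n\le2\epsilon_2\prec\rho$. On the other hand, (9) gives, for a constant $c>0$,
$$
\|\hat P_{12}\|_{\rm HS}\ge c\rho\,p^{\theta/2}-O_P(\rho\,p^{-\theta/2}).
$$
Since $P_{12}=0$, (3) fails, and the false edge $(1,2)$ is selected with probability tending to one.

*Part (ii).* Take $p=2$ and $C_{12}=t_n\,e_1\otimes e_1$, with $0<t_n<1$. Assumptions 4 and 8 hold with $c_1=\gamma^{-2}$ and $c_3=1$, while
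$$
\|\hat P_{12}-P_{12}\|_{\rm HS}\ge\frac{t_n}{1-t_n^2}-\epsilon_2^{-1}.
$$
The rate $a_n$ does not depend on $t_n$, so (3) fails when $t_n\to1$ fast enough. ∎
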